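# The Price of Problem-Independent Momentum in Mini-Batch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** On interpolating quadratics with condition number $\kappa$, SGD with classical momentum and mini-batch size $m$ gains a digit of accuracy every $O(\kappa/m+\sqrt\kappa)$ iterations. Garg and Dereziński, who proved this, choose the momentum from $m$ alone when $m\lesssim\sqrt\kappa$, but need $\kappa$ beyond that point. We determine how much of their guarantee survives when $\kappa$ is unknown. For time-invariant linear rules with unlimited memory, the smallest worst-case slowdown is $\Theta((m/\log m)^{1/4})$, compared with $\Theta(m^{1/2})$ for heavy ball and $\Theta(m^{1/3})$ for Nesterov momentum. The lower bound already holds at accuracy polynomial in $1/m$. We also describe the entire trade-off: up to a logarithmic factor, every time-invariant rule is matched at all condition numbers simultaneously by an average of two Nesterov updates. If the coefficients may follow a predetermined schedule, the slowdown drops to $\Theta(\log m)$.

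## 1 Introduction

Consider the training problem
$$\min_{w\in\mathbb R^d}\ F(w)=\mathbb E_\xi[f(w;\xi)],$$
where the functions $f(\cdot;\xi)$ are convex, 1-smooth quadratics with a common minimizer $w^*$. This interpolation model includes randomized Kaczmarz and coordinate descent. When $F$ is $1/\kappa$-strongly convex, SGD reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. Garg and Dereziński [1] showed that averaging $m$ gradients per step and adding heavy ball momentum (HBM) or Nesterov momentum (NAG) reduces this to $O(T^*(\kappa)\log(\kappa/\epsilon))$, where
$$T^*(\kappa):=\kappa/m+\sqrt\kappa .$$

Their momentum parameter is $\beta=1-\Theta(1/\min\{m,\sqrt\kappa\})$. Below the saturation point $m\approx\sqrt\kappa$ it depends only on the batch size, and they highlight this problem-independent choice. However, a user who does not know $\kappa$ cannot locate the saturation point. In the experiments of [1], the choice $\beta=1-1/m$ falls behind for large $m$, and a heuristic search for $\beta$ is used in its place.

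One may suspect that a single momentum parameter is simply too crude. Optimizers such as aggregated momentum [2] and AdEMAMix [3] keep several buffers with different time scales. Could a sufficiently rich rule, designed from $m$ alone, attain $T^*(\kappa)$ for every $\kappa$?

### 1.1 Our contributions

We show that no such rule exists, and we find the exact order of the loss. Our results can be summarized as follows:

> *Time-invariant momentum pays a fourth root of the batch size for not knowing the condition number, and two buffers are almost as good as infinitely many.*

**Main result.** The *overhead* of a rule is its largest slowdown relative to $T^*(\kappa)$ over all $\kappa$. We determine the smallest overhead in each class below, up to absolute constants.

| Rules depending on $m$ but not on $\kappa$ | Smallest overhead |
|---|---|
| SGD with a constant step | $m$ |
| HBM | $m^{1/2}$ |
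| NAG, and all interpolations between HBM and NAG from [1] | $m^{1/3}$ |
| All time-invariant linear rules | $(m/\log m)^{1/4}$ |
| All linear rules with a predetermined schedule | $\log m$ |

The first rows suggest that the exponent should keep falling as rules gain parameters. Theorem 1 shows that it stops at $1/4$.

**Applications.** Theorem 2 describes which convergence times a time-invariant rule can achieve simultaneously. It shows that NAG with $\beta=1-1/m$ is Pareto optimal up to constants. It also shows that two buffers with time scales $m^{1/4}$ and $m^{3/4}$ nearly minimize the overhead. Our upper bounds hold in the full noise model of [1], so they apply to block Kaczmarz and block coordinate descent.

### 1.2 Overview of our techniques

**Limitations of prior approaches.** Lower bounds for time-invariant methods with known $\kappa$ [4, 5] are attained by tuned HBM, so they cannot detect a conflict between different condition numbers. Arguments based on polynomial degree can detect one. However, they apply equally to scheduled rules, and so cannot give more than $\log m$. Computing characteristic roots works for a given recursion, but not for unbounded memory.

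**Our approach.** We encode a rule by one analytic function $U$, which records its behavior on the trivial problem with Hessian $I$.

**1. Lower bound: *Rigidity from omitted values*.** Fast convergence at condition number $\kappa$ forces $U$ to omit a ray of real values in a disc slightly larger than the unit disc. Two such constraints bound all the Taylor coefficients of $U$ at $z=1$. On ill-conditioned problems the rule then has the slow modes of a two-term recursion, whatever its memory.

**2. Upper bound: *Reduction to heavy ball*.** In each eigendirection, the two-buffer rule factors into a bounded filter and a heavy ball recursion whose damping grows with the eigenvalue. Truncating the filter gains the remaining logarithmic factor.

## 2 Further related work

Woodworth and Srebro [6] obtained optimal mini-batch rates under interpolation with a tuned accelerated method. After [1], Morwani et al. [7] proved batch-size lower bounds for optimally tuned HBM and accelerated SGD on Gaussian data, and Wang et al. [8] compared tuned Polyak and Nesterov momentum in large-batch training. In these works the parameters may depend on the problem.

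The closest antecedent of our question is the work of Arjevani and Shamir [9] (see also [10]). They gave obstructions to acceleration when the coefficients cannot depend on the strong convexity constant. For fixed $m$, our benchmark is itself linear in $\kappa$ as $\kappa\to\infty$, and their results do not determine the dependence on $m$.

Expressing robust stability through an analytic function that omits a ray is an idea from gain-margin theory [11], applied to HBM in [5]. Yarotsky [12] uses generating functions to design time-invariant rules with infinite memory, obtaining polynomial rates on power-law spectra. Our treatment of the noise is of the same standard kind. Our two-buffer rule is a Nesterov form of aggregated momentum [2]. To our knowledge, its optimality and the lower bounds in Theorems 1 and 2 are new.

Theorem 3 adapts known tools. Restart schedules with logarithmic loss appear in [13, 14], and we use the sequence of Luby, Sinclair and Zuckerman [15]. The matching lower bound follows the potential-theoretic argument for fast decreasing polynomials [16]. Rules that adapt to the observed gradients, such as [17] and the heuristic in [1], lie outside our model.

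## 3 Problem-independent momentum framework

**Notation.** We write $\|x\|_A^2=x^\top Ax$. The symbols $O,\Omega,\Theta,\asymp$ hide absolute constants. A function *omits* a set if it takes no value in that set.

**Stochastic contractions.** We use the model of [1], restricted to the range of the average rate matrix. An instance with condition number at most $\kappa$ consists of independent random matrices $0\preceq\Pi_t^{(i)}\preceq I$ with a common mean $\bar\Pi\succeq I/\kappa$. With $\Delta_t=w_t-w^*$, the mini-batch gradient is $g_t=\frac1m\sum_{i=1}^m\Pi_t^{(i)}\Delta_t$. Since $\Pi^2\preceq\Pi$, the noise $\xi_t=g_t-\bar\Pi\Delta_t$ satisfies, conditionally on the past,
$$\mathbb E\,\xi_t=0,\qquad \mathbb E\|\xi_t\|^2\le\tfrac1m\|\Delta_t\|_{\bar\Pi}^2.\tag{1}$$

**Definition 1.** A *linear rule* sets $w_t=w_0-\sum_{s<t}c_{t,s}g_s$ for predetermined real coefficients $c_{t,s}$. It is *stationary* (time-invariant) if, for some real sequence $(b_j)_{j\ge0}$,
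$$w_{t+1}=w_t-\sum_{j=0}^t b_j\,g_{t-j}.$$

Every constant-coefficient linear method started with empty buffers is stationary, regardless of the number of buffers.

**Definition 2.** Fix $m$ and a rule. Let $\mathcal E_t(\kappa)$ be the supremum of $\mathbb E\|\Delta_t\|^2/\|\Delta_0\|^2$ over all starting points and all instances with condition number at most $\kappa$. The *convergence time* and the *overhead* are
$$T(\kappa)=\inf\Big\{T>0:\ \sup_t e^{2t/T}\mathcal E_t(\kappa)<\infty\Big\},\qquad \mathcal R=\sup_{\kappa\ge2}\frac{T(\kappa)}{T^*(\kappa)}.$$

A lower bound on $T(\kappa)$ therefore applies to guarantees with any polynomial prefactor, such as the factor $t^3$ in [1].

**Example 1: Classical momentum.** For $0\le\omega\le\alpha\le1$, $\alpha>0$ and $\beta\in[0,1)$, the family studied in [1] is
$$w_{t+1}=w_t-\alpha g_t+\beta\big[(w_t-\omega g_t)-(w_{t-1}-\omega g_{t-1})\big].\tag{2}$$
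HBM is the case $\omega=0$ and NAG is the case $\omega=\alpha$. We start from $w_{-1}=w_0$ and $g_{-1}=0$.

**Proposition 1.** *Let $\beta=1-1/\phi$ with $1\le\phi\le m$, and let $\alpha=1/512$. Then $T(\kappa)=O(\phi+\kappa/\phi)$ for HBM, and $T(\kappa)=O(\min\{\phi,\kappa\}+\kappa/\phi)$ for NAG. Over all parameters in (2), the smallest overhead is $\Theta(m)$ when $\beta=0$, $\Theta(m^{1/2})$ when $\omega=0$, and $\Theta(m^{1/3})$ in general. NAG attains the last bound.*

The proof is in Appendix D. Taking $\phi=\min\{m,\sqrt\kappa\}$ recovers the benchmark $T^*(\kappa)$.

**Example 2: Two buffers.** Given $1\le L\le S\le m$, let
$$\beta_1=1-\tfrac1{4S},\qquad\beta_2=1-\tfrac1{2L},\qquad\alpha=\min\{\tfrac12,\,10^{-6}m/S\}.$$
Starting from $v^{(1)}_{-1}=v^{(2)}_{-1}=0$, average two Nesterov updates that share the same gradient:
$$v_t^{(i)}=\beta_iv_{t-1}^{(i)}+g_t,\qquad w_{t+1}=w_t-\frac\alpha2\sum_{i=1}^2\big(g_t+\beta_iv_t^{(i)}\big).\tag{3}$$

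**Generating functions.** We associate with a stationary rule the formal power series
$$K(z)=\frac z{1-z}\sum_{j\ge0}b_jz^j,\qquad p_\lambda=\frac1{(1-z)(1+\lambda K)},\qquad h_\lambda=\frac K{1+\lambda K}.$$
Every real series $K$ with $K(0)=0$ defines such a rule, and the update reads
$$\sum_t\Delta_tz^t=\frac{\Delta_0}{1-z}-K(z)\sum_tg_tz^t.$$
Hence, along an eigenvector of $\bar\Pi$ with eigenvalue $\lambda$,
$$\sum_t\Delta_tz^t=p_\lambda(z)\Delta_0-h_\lambda(z)\sum_t\xi_tz^t.\tag{4}$$

## 4 Main result

In the following statements, $c,C>0$ are absolute constants.

**Theorem 1 (Price of stationarity).** *Let $m$ be sufficiently large, and let $R_m=(m/\log m)^{1/4}$.*

*(a) Every stationary rule has overhead at least $cR_m$.*

*(b) For every $0<\epsilon\le m^{-40}$ and every stationary rule, there are $\kappa\in[2,m^2]$ and $t\ge cR_mT^*(\kappa)\log(1/\epsilon)$ such that $\mathcal E_t(\kappa)>\epsilon$.*

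*(c) Some stationary rule depending only on $m$ has overhead at most $CR_m$. For all $\kappa\ge2$ and $\epsilon\in(0,1)$, it satisfies $\mathcal E_t(\kappa)\le\epsilon$ once $t\ge CR_mT^*(\kappa)\log(m\kappa/\epsilon)$.*

**Remark 1.** Parts (a) and (b) use only noiseless instances. Thus, even with exact gradients, a stationary method that serves all condition numbers up to $\bar\kappa$ loses a factor $\Omega((\bar\kappa/\log^2\bar\kappa)^{1/8})$ against $\sqrt\kappa$.

The full trade-off is described by the profiles
$$\Phi_{L,S}(\kappa)=L+\min\{S,\kappa/L\}+\kappa/S .$$
Here $S$ is the speedup over SGD on very ill-conditioned problems, and $L$ is the time spent on well-conditioned ones.

**Theorem 2 (Two buffers nearly suffice).** *Let $m\ge1$.*

*(a) The rule (3) satisfies $T(\kappa)\le C\,\Phi_{L,S}(\kappa)$ for all $\kappa\ge2$.*

*(b) For every stationary rule there are $1\le L\le S\le m$ such that*
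$$T(\kappa)\ \ge\ \begin{cases}c\,\Phi_{L,S}(\kappa)&\text{if }\kappa\ge CL^2,\\[2pt] c\,\Phi_{L,S}(\kappa)/\log(2L)&\text{if }2\le\kappa<CL^2.\end{cases}$$

**Remark 2.** Comparing the profile with $T^*$ term by term gives
$$\Phi_{L,S}(\kappa)/T^*(\kappa)\le L/\sqrt\kappa+\sqrt{S/L}+m/S.\tag{5}$$
So (3) with $L=m^{1/4}$ and $S=m^{3/4}$ has overhead $O(m^{1/4})$.

**Remark 3.** Suppose a stationary rule has $T(2)=O(1)$ and $T(m^2)=O(m)$, as NAG with $\beta=1-1/m$ does. Part (b) forces $L=O(1)$ and $S=\Omega(m)$. Then $T(\kappa)=\Omega(\min\{m,\kappa\}+\kappa/m)$ for every $\kappa$. A rule that matches this NAG at two condition numbers therefore cannot beat it by more than a constant at any other. In particular, for $\kappa\le m$ it has only a constant speedup over single-sample SGD.

The polynomial loss disappears when the coefficients may vary with time.

**Theorem 3 (Predetermined schedules).** *For $m\ge2$, every linear rule has overhead at least $\frac2{9\pi}\log m$. A restarted Nesterov method depending only on $m$ has overhead $O(\log m)$. For $\epsilon\le1/2$, it outputs a point with relative mean squared error at most $\epsilon$ within $O(\log m\cdot T^*(\kappa)\log(1/\epsilon))$ iterations.*

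### 4.1 Proof sketch

**Step 1.** Let $U=1/(1+K)$. At eigenvalue $\lambda$, each solution of $U(z)=-\lambda/(1-\lambda)$ gives a mode that decays like $|z|^{-t}$. Convergence in time $N$ at $\kappa=2$ thus makes $U$ omit $(-\infty,-1]$ in the disc of radius $e^{1/N}$.

**Step 2.** We combine this with stability at a larger $\kappa$. For $L\asymp N\log N$ and speedup $S\gg L$, we obtain
$$U(e^{-s})=s/S+as^2\big(1+O(L|s|)\big),\qquad a=\Omega(1).$$
The modes are then damped at rate $O(\min\{S\lambda,\ 1/S+L\lambda\})$.

**Step 3.** Overhead $R$ imposes three conditions:

- At $\kappa=2$, it gives $L=O(R\log R)$.
- At $\kappa\asymp R^2L^2$, it gives $S=O(R^2L)$.
- At $\kappa=m^2$, it gives $m=O(RS)$.

Together these yield $m=O(R^4\log R)$. Appendix A proves the lower bounds, Appendix B gives the constructions, and Appendix C proves Theorem 3.

## 5 Conclusions

No predetermined linear rule makes the guarantee of [1] independent of $\kappa$. The loss is $\Theta((m/\log m)^{1/4})$ for stationary rules and $\Theta(\log m)$ for scheduled ones. We have not optimized the constants or the exponent 40. We leave open the best stationary rule for a fixed constant accuracy.

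## Appendix A. Lower bounds for stationary rules

We use two classical facts.

**(F1)** If $G$ is analytic in the unit disc, omits $(-\infty,0]$, and has $G(0)>0$, then
$$|G(z)/G(0)|^{\pm1}\le\Big(\frac{1+|z|}{1-|z|}\Big)^2.$$
This is the Schwarz lemma for $\sqrt G$, which has positive real part.

**(F2)** Let $G$ be analytic on a closed half-disc with center $\zeta_0$ and radius $\rho$. Suppose $|G|\le1$ on the diameter and $|G|\le B$ on the arc, where $B\ge1$. Then
$$|G(\zeta)|\le B^{4|\zeta-\zeta_0|/(\pi\rho)}.$$
This is the two-constants theorem [18], since the arc has harmonic measure at most $\frac4\pi\arctan(|\zeta-\zeta_0|/\rho)$.

### A.1 Rigidity from omitted values

Let $U$ be a real power series with $U(0)=1$. For $\kappa\ge2$, define $\tau_U(\kappa)$ as the infimum of those $T>0$ for which, in the disc $|z|<e^{1/T}$, the series converges, vanishes at $z=1$, and omits $(-\infty,-\frac1{\kappa-1}]$. If there is no such $T$, set $\tau_U(\kappa)=\infty$.

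For any $T$ that is admissible at $\kappa=2$, applying (F1) to $1+U$ at $z=1$ gives $2\le\coth^2(1/(2T))$. Hence $\tau_U(2)\ge1/2$.

**Lemma 1.** *For a stationary rule and $U=(1-z)p_1=1/(1+K)$, we have $T(\kappa)\ge\tau_U(\kappa)$.*

*Proof.* Define
$$D_\lambda=\lambda+(1-\lambda)U,\qquad W_\lambda=1-(1-\lambda)(1-z)p_\lambda.$$
These equal $\frac{1+\lambda K}{1+K}$ and $\frac{\lambda(1+K)}{1+\lambda K}$, so
$$D_\lambda W_\lambda=\lambda.\tag{6}$$
By (4), $p_\lambda$ generates the errors on the scalar noiseless instance $\Pi=\lambda$ with $\Delta_0=1$. For $T>T(\kappa)$ and $\lambda\in[1/\kappa,1]$, it therefore converges in $|z|<e^{1/T}$. In that disc $U$ converges and $U(1)=0$. By (6), $U\ne-\lambda/(1-\lambda)$ there for every $\lambda\in[1/\kappa,1)$. ∎

**Lemma 2 (Rigidity).** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Suppose $\max\{2,\tau_U(2)\}\le N<\infty$. Put $L=2N(3+\log N)$ and $S=1/|U'(1)|\in(0,\infty]$. Then*
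$$\tau_U(\kappa)\ge c_1\big(\kappa/S+\min\{S,\kappa/L\}\big)\qquad\text{for all }\kappa\ge C_1L^2.$$

*Proof.* We may assume $\tau_U(\kappa)<\infty$. Let $\mu=1/(\kappa-1)\le2/\kappa$, so that $U+\mu$ omits $(-\infty,0]$ in the unit disc. By (F1),
$$M:=U(e^{-1/L})+\mu\ \ge\ \tanh^2\!\big(\tfrac1{2L}\big)\ \ge\ \tfrac1{5L^2}.$$
Define
$$f(\zeta)=\big(U(e^{-\zeta/L})+\mu\big)/M,\qquad\operatorname{Re}\zeta>-L/N.$$
This function is real on the real axis and has $f(1)=1$. It omits $(-\infty,0]$ in the right half-plane.

*Step 1: $f$ is bounded by an absolute constant on the unit disc.* Transfer (F1) to the right half-plane through the map $\zeta\mapsto(\zeta-1)/(\zeta+1)$. This gives
$$f(x)\ge x^2\quad(0<x\le1),\qquad |f(\zeta)|\le|\zeta+1|^4=|3-\zeta|^4\quad(\operatorname{Re}\zeta=1).\tag{7}$$

Next, $1+U(e^{-s})$ omits $(-\infty,0]$ for $|s|<1/N$ and equals $1$ at $s=0$. By (F1), its modulus is at most $9$ for $|s|\le1/(2N)$. Consequently,
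$$|f(\zeta)|\le10/M\le50L^2\qquad\text{for }|\zeta|\le L/(2N).$$

Let $\rho=L/(2N)-1=2+\log N$. The half-disc $\{|\zeta-1|\le\rho,\ \operatorname{Re}\zeta\le1\}$ contains the unit disc. By (7), $|f(\zeta)/(3-\zeta)^4|\le1$ on its diameter. On its arc, the same quantity is at most
$$4L^2=16N^2(\rho+1)^2\le e^{4\rho}.$$
Now (F2) yields $|f|\le C_0:=256e^{11}$ on $|\zeta|\le1$.

*Step 2: $f$ has a zero near the imaginary axis.* Write $f=y+\sum_{k\ge1}a_k\zeta^k$ and $a=|a_1|$. Cauchy's estimate gives $|a_k|\le C_0$. The definition of $f$ gives
$$0<y=\frac\mu M\le\frac{10L^2}\kappa,\qquad a=\frac1{SLM}\le\frac{5L}S,\qquad \frac ya\le\frac{2SL}\kappa.\tag{8}$$
We claim that if $y$ is below a suitable absolute constant, then $f$ has a zero with
$$-\operatorname{Re}\zeta\le O(1)\cdot\min\{y/a,\ a+y\}.\tag{9}$$
By (8), a large enough $C_1$ makes $y$ this small.

*Case 1: $a^2\ge8C_0y$.* The point $x=-2y/a_1$ satisfies $|x|\le a/(4C_0)\le1/4$. Therefore
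$$f(x)\le-y+2C_0x^2\le0<f(0).$$
So $f$ has a real zero of modulus at most $2y/a\le a$, which proves (9).

*Case 2: $a^2<8C_0y$.* Put $x_0=1/(16C_0)$. For $y$ small enough, $y+ax_0\le x_0^2/8$. On $|\zeta|\le x_0$ we also have
$$\Big|\sum_{k\ge3}a_k\zeta^k\Big|\le2C_0|\zeta|^3\le|\zeta|^2/8.$$
The inequality $f(x_0)\ge x_0^2$ from (7) now forces $a_2\ge3/4$. Hence $f_0=\sum_{k\ge2}a_k\zeta^k$ satisfies $|f_0|\ge\frac58|\zeta|^2$ on this disc. On its boundary,
$$|f/f_0-1|\le\frac{8(y+ax_0)}{5x_0^2}\le\frac15.$$
By Rouché's theorem, $f$ has exactly two zeros $\zeta_1,\zeta_2$ in the disc. Both zeros of $f_0$ there are at the origin, so the argument principle gives
$$\zeta_1+\zeta_2=\frac1{2\pi i}\oint\zeta\,d\log\frac f{f_0}=-\frac1{2\pi i}\oint\log\frac f{f_0}\,d\zeta=O(a+y).$$
One of the two zeros thus has $-\operatorname{Re}\zeta\le O(a+y)$. In this case $a+y\le9C_0y/a$, so (9) follows.

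*Step 3: Conclusion.* At such a zero, $z=e^{-\zeta/L}$ satisfies $U(z)=-\mu$. By (8) and (9),
$$\frac1{\tau_U(\kappa)}\le\log|z|\le O(1)\cdot\min\Big\{\frac S\kappa,\ \frac1S+\frac L\kappa\Big\}.$$
This is equivalent to the stated bound. ∎

**Lemma 3.** *Let $m$ be sufficiently large and $R\ge1$. If $\tau_U(\kappa)\le R\sqrt\kappa$ for all $\kappa\in[2,m^2]$, then $R=\Omega(R_m)$.*

*Proof.* We may assume $R\le m^{1/4}$. Apply Lemma 2 with $N=2R$, so that $L=O(R\log m)$. Let $A=\max\{\sqrt{C_1},2/c_1\}$ and $\kappa_1=A^2R^2L^2$. For large $m$, we have $C_1L^2\le\kappa_1\le m^2$.

At $\kappa_1$, the lemma gives $c_1\min\{S,A^2R^2L\}\le AR^2L$. Since $c_1A>1$, this forces $S=O(R^2L)$. At $\kappa=m^2$, it gives $c_1m^2/S\le Rm$. Hence $m=O(RS)=O(R^4\log m)$. ∎

### A.2 Proof of Theorem 1(a) and (b)

On $[2,m^2]$ we have $T^*(\kappa)\le2\sqrt\kappa$, so part (a) follows from Lemmas 1 and 3.

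For part (b), let $1\le R\le m$ and $n(\kappa)=\lceil R\sqrt\kappa\log(1/\epsilon)\rceil$. Suppose $\mathcal E_t(\kappa)\le\epsilon$ for all $\kappa\in[2,m^2]$ and all $t\ge n(\kappa)$. It suffices to show that $R=\Omega(R_m)$. We do this by applying Lemma 3 to a truncation of $U$.

For $\lambda\in[m^{-2},1]$, the series $p_\lambda$ has bounded coefficients, so it converges in the unit disc. Applying (6) to all $\lambda'\in[\lambda,1)$ shows that $D_\lambda$ omits $(-\infty,0]$ there. Also $D_\lambda(0)=1$.

Let $\hat U$ be $(1-z)$ times the sum of the first $n(2)$ terms of $p_1$. Then $\hat U(0)=1$ and $\hat U(1)=0$. Fix $\kappa\in[2,m^2]$ and $\lambda\in[1/\kappa,1)$, and write $n=n(\kappa)$. Set $\hat D=\lambda+(1-\lambda)\hat U$. Define $\hat W$ like $W_\lambda$, using only the first $n$ terms of $p_\lambda$.

On the circle $|z|=1-1/n$, (F1) and (6) give $|D_\lambda|,|W_\lambda|\le4n^2$. All discarded coefficients have modulus at most $\sqrt\epsilon$, so
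$$|\hat D-D_\lambda|,\ |\hat W-W_\lambda|\le2n\sqrt\epsilon.$$
Thus $|\hat D\hat W-\lambda|\le20n^3\sqrt\epsilon$ on this circle.

The polynomial $\hat D\hat W-\lambda$ has degree at most $2n$. Multiplying the radius by $\theta\ge1$ therefore increases its maximum modulus by a factor of at most $\theta^{2n}$. Using $(1-1/n)^{-2n}\le16$, we get
$$|\hat D\hat W-\lambda|\le320n^3\epsilon^{1/4}<m^{-2}\le\lambda\qquad\text{for }|z|\le\epsilon^{-1/(8n)}.$$
The strict inequality holds for large $m$, because $n\le2m^2\log(1/\epsilon)$ and $\epsilon^{1/5}\le m^{-8}$.

So $\hat D$ has no zero in this disc. Since $\lambda$ was arbitrary,
$$\tau_{\hat U}(\kappa)\le\frac{8n(\kappa)}{\log(1/\epsilon)}\le16R\sqrt\kappa.$$
Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2(b)

Consider the scalar instance in which $\Pi$ is Bernoulli with mean $1/\kappa$. With probability $(1-1/\kappa)^{mt}\ge e^{-2mt/\kappa}$, the first $t$ mini-batch gradients all vanish. Hence $T(\kappa)\ge\kappa/m$.

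We may assume $T(2)<\infty$. Apply Lemma 2 with $N=4\tau_U(2)$, and call its parameters $L_0$ and $S_0$. Let $L=\min\{L_0,m\}$, and let $S$ be $S_0$ clipped to $[L,m]$. Fix a constant $C\ge C_1$.

For $2\le\kappa<CL^2$, we have $\Phi_{L,S}(\kappa)=O(L)$, while $T(\kappa)\ge N/4=\Omega(L/\log(2L))$.

For $\kappa\ge CL^2$, there are three cases:

- If $L=m$, then $\Phi_{L,S}(\kappa)\le3\kappa/m$.
- If $L=L_0$ and $S_0<L$, then $\Phi_{L,S}(\kappa)\le3\kappa/S_0$.
- If $L=L_0$ and $S_0\ge L$, then $\Phi_{L,S}(\kappa)\le2\min\{S_0,\kappa/L_0\}+\kappa/S_0+\kappa/m$.

Each right-hand side is $O(T(\kappa))$, by Lemmas 1 and 2 and the Bernoulli bound. ∎

## Appendix B. Matching constructions

For a power series $f=\sum_tf_tz^t$, let $\|f\|_r^2=\sum_t|f_t|^2e^{2rt}$. When $f$ is analytic on $|z|\le e^r$, this is the mean of $|f|^2$ over the boundary circle.

**Lemma 4 (Controlling the noise).** *Let $r>0$. Suppose that for every $\lambda\in[1/\kappa,1]$, the function $h_\lambda$ is analytic on $|z|\le e^r$, with $\lambda h_\lambda(1)=1$ and $\lambda\|h_\lambda\|_r^2\le m/2$. Then*
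$$\mathcal E_t(\kappa)\le8m\kappa\,r^{-2}e^{-2rt}.$$

*Proof.* The function $p_\lambda=(1-\lambda h_\lambda)/(1-z)$ is analytic on the same disc, and
$$\|p_\lambda\|_r\le(1+\lambda\|h_\lambda\|_r)/r\le2\sqrt m/r.$$
Let $Y=\sum_{t\le n}e^{2rt}\,\mathbb E\|\Delta_t\|_{\bar\Pi}^2$, which is finite. Expand $\Delta_t$ using (4). All cross terms vanish, because the $\xi_s$ are martingale differences. Summing over $t$ separately in each eigendirection and then using (1),
$$Y\le\frac{4m}{r^2}\|\Delta_0\|^2+\frac m2\sum_{s\le n}e^{2rs}\,\mathbb E\|\xi_s\|^2\le\frac{4m}{r^2}\|\Delta_0\|^2+\frac Y2.$$
The claim follows from $\|\Delta_n\|^2\le\kappa\|\Delta_n\|_{\bar\Pi}^2$. ∎

**Lemma 5 (Heavy ball polynomial).** *Let $Q(z)=(1-z)(1-qz)+\ell z$, where $0\le q<1$ and $0<\ell\le1/2$. Let $0<r\le\frac18\min\{1-q,\ \ell/(1-q)\}$. Then $Q$ has no zero in $|z|\le e^r$, and*
$$\|1/Q\|_r^2\le\frac{16}{\ell(1-q)}.$$
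*Moreover, on that disc,*
$$(1-q)|1-z|\le20|Q(z)|,\qquad|1-z|^2\le41|Q(z)|+2\ell.\tag{10}$$

*Proof.* Write $Q=(1-\zeta_1z)(1-\zeta_2z)$. Then $\zeta_1\zeta_2=q$, $\zeta_1+\zeta_2>0$ and $(1-\zeta_1)(1-\zeta_2)=\ell$. If the $\zeta_i$ are nonreal, they have modulus $\sqrt q$. If they are real, they lie in $[q,1)$, so $1-\zeta_i\ge\ell/(1-q)$. In both cases $1-|\zeta_i|\ge4r$.

Since $e^r-1\le2r$, there is no zero in the disc, and $|Q(e^rz)|\ge|Q(z)|/4$ for $|z|=1$. The norm bound now follows from the variance formula for a second-order autoregression:
$$\|1/Q\|_0^2=\frac{1+q}{(1-q)\,\ell\,(2+2q-\ell)}\le\frac1{\ell(1-q)}.$$

For $z=e^{i\theta}$, we have
$$Q(z)/z=\ell-(1+q)(1-\cos\theta)-i(1-q)\sin\theta.$$
Using the imaginary part when $\cos\theta\ge0$ and the real part otherwise gives $|Q(z)|\ge(1-q)|1-z|/4$. We also have $|Q(z)|\ge(1-|\zeta_1|)(1-|\zeta_2|)\ge2r(1-q)$. Hence
$$(1-q)|1-e^rz|\le5|Q(z)|\le20|Q(e^rz)|.$$
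The maximum principle gives the first inequality in (10). The second follows from the identity $Q=(1-z)^2+(1-q)z(1-z)+\ell z$ and $|z|\le2$. ∎

Both of our constructions have the form $K=\alpha(1/V-1)$, with $V(0)=1$, $V(1)=0$ and $\alpha$ as in Example 2. Put
$$\nu=\alpha\lambda\le1/2,\qquad D=\nu+(1-\nu)V.$$
Then $h_\lambda=\frac\alpha{1-\nu}(1/D-1)$. It follows that $\lambda h_\lambda(1)=1$ and $\lambda\|h_\lambda\|_r^2\le4\alpha\nu\|1/D\|_r^2$. Lemma 4 therefore applies as soon as, for all $\nu\in[\alpha/\kappa,\alpha]$,
$$1/D\text{ is analytic on }|z|\le e^r\quad\text{and}\quad\nu\|1/D\|_r^2\le12800\,S.\tag{11}$$

### B.1 Proof of Theorem 2(a)

Let $\bar\beta=(\beta_1+\beta_2)/2$ and $\delta=\bar\beta-\beta_2\in[\frac1{8L},\frac1{4L}]$. The rule (3) has
$$K=\frac\alpha2\sum_{i=1}^2\Big(\frac1{(1-z)(1-\beta_iz)}-1\Big),\qquad V=\frac{(1-z)(1-\beta_1z)(1-\beta_2z)}{1-\bar\beta z}.$$
The reversal of the cubic $(1-\bar\beta z)D$ is
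$$(1-\nu)(\zeta-1)(\zeta-\beta_1)(\zeta-\beta_2)+\nu\zeta^2(\zeta-\bar\beta).$$
It is negative at $\beta_2$ and positive at $\bar\beta$, so it has a root $\zeta$ between them. Thus
$$D=\frac{1-\zeta z}{1-\bar\beta z}\,Q,$$
with $Q$ as in Lemma 5. Comparing leading coefficients and values at $z=1$ gives
$$q=(1-\nu)\beta_1\frac{\beta_2}\zeta,\qquad\ell=\nu\,\frac{1-\bar\beta}{1-\zeta}\in[\nu/2,\nu].$$

Since $1-\zeta\asymp\beta_1-\zeta\asymp1/L$, the equation for $\zeta$ yields
$$\zeta-\beta_2=\frac{\nu\zeta^2\delta}{\nu\zeta^2+(1-\nu)(1-\zeta)(\beta_1-\zeta)}\asymp\min\{1/L,\ L\nu\}.$$
Therefore
$$1-q\asymp\nu+1/S+\min\{1/L,\ L\nu\},\qquad1-q\ge\tfrac1{4S}.\tag{12}$$
As $\nu\ge10^{-6}/\kappa$, both $1/(1-q)$ and $(1-q)/\ell$ are $O(\Phi_{L,S}(\kappa))$. So Lemma 5 applies with $r=c/\Phi_{L,S}(\kappa)$, for a small absolute constant $c\le1/16$.

On $|z|\le e^r$, both $|1-\zeta z|$ and $|1-\bar\beta z|$ are at least $1/(8L)$, and they differ by at most $1/(2L)$. Hence
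$$|D|\ge|Q|/5,\qquad\nu\|1/D\|_r^2\le\frac{400\,\nu}{\ell(1-q)}\le3200\,S.\tag{13}$$
This proves (11), so $T(\kappa)\le1/r$. ∎

### B.2 Proof of Theorem 1(c)

Take $L=R_m\log m$ and $S=m/R_m$, so that $\sqrt{S/L}=m/S=R_m$. With $V_0=(1-z)(1-\beta_1z)$, the function above is
$$V=V_0\Big(1+\frac{\delta z}{1-\bar\beta z}\Big).$$
Its pole limits the rate on well-conditioned problems to $O(1/L)$. We remove the pole by using the polynomial
$$\tilde V=V_0\Big(1+\frac{\delta z}{1-\bar\beta^{\,n}}\sum_{j<n}(\bar\beta z)^j\Big),\qquad n=\lceil AL\rceil,$$
where $A$ is a large absolute constant. Note that $\bar\beta^{\,n}\le e^{-A/4}$. Write $\tilde D=\nu+(1-\nu)\tilde V$ and $v=|1-z|$.

**Case 1: $\kappa>L^{1/3}$.** Let $r=\min\{c/\Phi_{L,S}(\kappa),\,1/n\}$ and $|z|\le e^r$. We have
$$V-\tilde V=(1-z)\,\delta z\cdot\frac{1-\beta_1z}{1-\bar\beta z}\cdot\frac{\bar\beta^{\,n}(z^n-1)}{1-\bar\beta^{\,n}}.$$
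The middle factor has modulus at most $\min\{5,\ 8Lv+4L/S\}$. Also $|z^n-1|\le4\min\{1,nv\}$. So, for some $\eta=O(Ae^{-A/4})$,
$$|V-\tilde V|\le\eta\,\frac vL\Big(\min\{1,Lv\}+\frac LS\Big)\min\{1,Lv\}.$$

If $v^2\ge4\ell$, the right-hand side is at most $2\eta v^2$, which is $O(\eta)|Q|$ by (10). If $v^2<4\ell$, it is at most
$$\eta v\big(\min\{1/L,Lv^2\}+1/S\big)=O(\eta)(1-q)v=O(\eta)|Q|,$$
by (12) and (10). The hidden constants do not depend on $A$.

By (13), a large enough $A$ therefore gives $|\tilde D|\ge|D|/2$, and (11) holds for $\tilde D$. Finally, by (5),
$$1/r=O(\Phi_{L,S}(\kappa))=O(L^{5/6}+R_m)\,T^*(\kappa)=O(R_mT^*(\kappa)).$$

**Case 2: $\kappa\le L^{1/3}$.** Let $r=(\log L)/(2n)$, so that $1/r=O(R_m)$. The polynomial $D_0=\nu+(1-\nu)V_0$ has the form in Lemma 5, with $\ell=\nu$ and $q=(1-\nu)\beta_1$. Here $\nu\ge10^{-6}L^{-1/3}$. For large $m$ this gives $1-q\in[\nu,2\nu]$ and $r\le\nu/8$. By Lemma 5, on $|z|\le e^r$,
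$$|D_0|\ge\nu v/20,\qquad\nu\|1/D_0\|_r^2\le64\,S.$$

The polynomial $(1-\beta_1z)\sum_{j<n}(\bar\beta z)^j$ has degree $n$ and constant term $1$. Its other coefficients are negative, and its value at $z=1$ is positive. Its coefficients thus have absolute sum at most $2$. Since $e^{rn}=\sqrt L$, for large $m$ we obtain
$$|\tilde V-V_0|\le2vL^{-1/2}\le|D_0|/2.$$
So (11) holds for $\tilde D$ in this case too.

In both cases, Lemma 4 applies with $1/r=O(R_mT^*(\kappa))$. Its prefactor is polynomial in $m\kappa$, which proves both claims of part (c). ∎

## Appendix C. Proof of Theorem 3

### C.1 Lower bound

On the scalar noiseless instance $\Pi=\lambda$, a linear rule gives $\Delta_t=P_t(\lambda)\Delta_0$, where $\deg P_t\le t$ and $P_t(0)=1$. The Poisson–Jensen inequality [18] for the complement of $[m^{-2},1]$, evaluated at $0$, states that
$$0\le t\log\frac{m+1}{m-1}+\int_{m^{-2}}^1\frac{\log|P_t(\lambda)|\,d\lambda}{\pi m\lambda\sqrt{(\lambda-m^{-2})(1-\lambda)}}.$$

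Suppose $\mathcal R<\infty$. Then the $P_t$ are uniformly bounded on $[m^{-2},1]$. Taking $\kappa=\max\{2,1/\lambda\}$ gives
$$\limsup_{t\to\infty}\frac1t\log|P_t(\lambda)|\le-\frac{\sqrt\lambda}{3\mathcal R}.$$
Dividing the first inequality by $t$ and applying the reverse Fatou lemma, we get
$$\frac1{3\pi m\mathcal R}\int_{m^{-2}}^1\frac{d\lambda}\lambda\le\log\frac{m+1}{m-1}\le\frac3m.$$
Hence $\mathcal R\ge\frac2{9\pi}\log m$.

### C.2 Upper bound

Translate so that $w^*=0$. Let $a_t=(t+1)/4$ and $A_t=\sum_{s<t}a_s=t(t+1)/8$. A *block of length $n$* starts from $x_0=u_0$ and returns $u_n$, where
$$y_t=\frac{A_tx_t+a_tu_t}{A_{t+1}},\qquad x_{t+1}=y_t-\tfrac12g_t,\qquad u_{t+1}=u_t-a_tg_t,$$
and $g_t$ is the mini-batch gradient at $y_t$.

**Lemma 6.** *If $n\le m$, then $\mathbb E\|u_n\|^2\le\big(1-\frac1{64}\min\{1,n^2/\kappa\}\big)\|u_0\|^2$.*

*Proof.* We use the standard potential $\Psi_t=\|u_t\|^2+A_t\|x_t\|_{\bar\Pi}^2$. Put $e_t=\|y_t\|_{\bar\Pi}^2$ and $d_t=\|\bar\Pi y_t\|^2$. Conditionally on the past, (1) gives $\mathbb E\|g_t\|^2\le d_t+e_t/m$, and hence
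$$\mathbb E\|x_{t+1}\|_{\bar\Pi}^2\le e_t-\tfrac34d_t+\tfrac{e_t}{4m}.$$
Since $a_tu_t=A_{t+1}y_t-A_tx_t$, we also have
$$-2a_t\langle\bar\Pi y_t,u_t\rangle\le-(A_{t+1}+a_t)e_t+A_t\|x_t\|_{\bar\Pi}^2.$$
Combining these bounds,
$$\mathbb E\Psi_{t+1}-\Psi_t\le-a_te_t+\big(a_t^2-\tfrac34A_{t+1}\big)d_t+\big(a_t^2+\tfrac14A_{t+1}\big)\frac{e_t}m\le-\tfrac12a_te_t,$$
where the last step uses $t+1\le m$. Summing over $t$ and applying Jensen's inequality,
$$\mathbb E\|u_n\|^2\le\|u_0\|^2-\tfrac12\sum_{t<n}a_t\|\mathbb Ey_t\|_{\bar\Pi}^2.$$

By induction, $y_t=u_0-\sum_{s<t}c_{t,s}g_s$ with $0\le c_{t,s}\le2a_s$. Thus $\mathbb Ey_t=P_t(\bar\Pi)u_0$, where $P_t(\lambda)=1-\lambda\sum_{s<t}c_{t,s}P_s(\lambda)$. A second induction gives $P_t(\lambda)\in[1/2,1]$ whenever $\lambda A_t\le1/4$. This condition holds for all $t<k:=\min\{n,\lceil\lambda^{-1/2}\rceil\}$. Therefore
$$\lambda\sum_{t<n}a_tP_t(\lambda)^2\ge\frac{\lambda A_k}4\ge\frac1{32}\min\{1,n^2\lambda\}.$$
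Applying this to each eigenvalue of $\bar\Pi$ proves the lemma. ∎

Let $J=\lfloor\log_2m\rfloor$. Let $\mathcal S_0$ be one block of length $1$, and let $\mathcal S_j$ be two copies of $\mathcal S_{j-1}$ followed by a block of length $2^j$. Our rule repeats $\mathcal S_J$ forever, starting each block from the output of the previous one.

When the $k$-th block of length $2^j$ ends, the blocks of each given length have used at most $k2^j$ steps. This therefore happens by step $(J+1)k2^j$.

Choose the largest $j$ with $2^j\le\min\{m,\sqrt\kappa\}$. By Lemma 6, no block increases the mean squared error, and each block of length $2^j$ multiplies it by at most $1-4^j/(64\kappa)$. Accuracy $\epsilon$ is thus reached within
$$O\big((J+1)\,\kappa2^{-j}\log(1/\epsilon)\big)=O\big(\log m\cdot T^*(\kappa)\log(1/\epsilon)\big)$$
steps. Inside a block, $\|y_t\|/\|u_0\|$ is bounded by a constant depending only on $m$. Hence $T(\kappa)=O(\log m\cdot T^*(\kappa))$ as well. ∎

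## Appendix D. Proof omitted from Section 3

**Proof of Proposition 1.** For the rule (2),
$$p_\lambda=\frac{1-\beta z}Q,\qquad h_\lambda=\frac{z(\alpha+\beta\omega(1-z))}Q,$$
where $Q=(1-z)(1-qz)+\ell z$ with $q=\beta(1-\omega\lambda)$ and $\ell=\alpha\lambda$.

*Upper bounds.* For $r$ as in Lemma 5, the numerator of $h_\lambda$ has modulus at most $4\alpha$ on $|z|\le e^r$. So $\lambda\|h_\lambda\|_r^2\le256\alpha\phi\le m/2$. Lemma 4 then gives
$$T(\kappa)=O\Big(\max_{\lambda\in[1/\kappa,1]}\Big\{\frac1{1-q}+\frac{1-q}\ell\Big\}\Big).$$
We have $1-q=1/\phi$ for HBM and $1-q\asymp1/\phi+\lambda$ for NAG, which yields the stated times. The resulting overheads are $O(\phi+m/\phi)$ and $O(\sqrt\phi+m/\phi)$. Take $\phi=1$, $\phi=m^{1/2}$ and $\phi=m^{2/3}$ for the three claims.

*Lower bounds.* Now let $\phi=1/(1-\beta)\ge1$ be arbitrary. If $\beta>0$, then
$$Q(1/\beta)=\lambda\big(\alpha-\omega(1-\beta)\big)/\beta>0.$$
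So every zero of $Q$ is a pole of $p_\lambda$, and the same is clear when $\beta=0$. As $\lambda\to0$, one zero equals $1+\alpha\phi\lambda(1+o(1))$. This gives $\mathcal R\ge m/\phi$, which settles the case $\phi<2$.

For $\phi\ge2$, some zero has modulus at most $q^{-1/2}$. Taking $\lambda=1/\kappa$ gives $T(\kappa)\ge(1/\phi+\omega/\kappa)^{-1}$. When $\omega=0$, the choice $\kappa=2$ yields $\mathcal R=\Omega(\phi)$. For any $\omega$, the choice $\kappa=\phi$ yields $\mathcal R=\Omega(\min\{m,\sqrt\phi\})$. Combining these with $\mathcal R\ge m/\phi$ proves the bounds $\Omega(m^{1/2})$ and $\Omega(m^{1/3})$. ∎
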